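# Where the Hard Cases Lie: The Exact Limit of Statistical Query Learning with Banded Annotation Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotators agree on easy instances and guess on hard ones, and the guesses can lead a learner to misclassify easy instances. We ask how the damage depends on the position of the hard cases. We consider all noise models in which finitely many fixed bands, parallel to an unknown hyperplane, prescribe the range of the expected label. The instances may have any distribution on the Boolean cube. For each model we give a formula for the least worst-case excess error that polynomial-time statistical query algorithms can approach, and one algorithm approaches it in every model. When hard cases are fair coin flips, the value is either 0 or 1/2. It is 0 if borderline instances are hard and remote ones are easy. Yet a single hard band away from the boundary, of any fixed width and with an arbitrarily small constant share of the data, can force every such algorithm to misclassify almost half of the easy instances.

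## 1 Introduction

Random classification noise flips every label with the same probability, and halfspaces can be learned efficiently in its presence under any distribution (Blum et al., 1996). Human annotators are less uniform. In the model of Beigman Klebanov and Beigman (2009), they label **easy** instances correctly and flip coins on **hard** ones.

Beigman and Beigman Klebanov (2009) asked what the hard training instances do to predictions on easy test instances, and called the effect *hard case bias*. They studied two placements of the hard cases, both parallel to the separating plane. The first is a band a short distance from the plane, which causes a bias of order $1/\sqrt N$ for 0-1 loss minimization on $N$ examples. The second is the far end of one class, which causes a constant bias in a simplified model of the voted perceptron. Since 0-1 loss minimization is intractable, a question remains: which placements defeat particular algorithms, and which defeat efficient learning altogether?

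Later work addresses two extremes. At one, the placement is unrestricted. This is Massart noise, where each label is flipped with its own probability, at most $\eta$. For $\eta<1/2$, error $\eta+\varepsilon$ is attainable in polynomial time (Diakonikolas et al., 2019). Efficient statistical query algorithms cannot improve on $\eta$, even when almost all instances are noiseless, and this includes $\eta=1/2$ (Nasser and Tiegel, 2022, building on Diakonikolas and Kane, 2022). Diakonikolas et al. (2022b) give a cryptographic lower bound of order $\Omega(\eta)$. Better guarantees are available for Gaussian instances (Diakonikolas et al., 2022a).

At the other extreme, the expected label increases with the signed distance from the plane. This case is tractable under Lipschitz and norm assumptions (Kalai, 2007; Kalai and Sastry, 2009; Menon et al., 2018).

We classify a family of models that contains both extremes, in banded form, and the placements between them. Let $(x,y)$ be a random labeled instance in $\{-1,1\}^d\times\{-1,1\}$, and let $g(x)=\mathbb E[y\mid x]$.[1]

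**Definition 1** *The **excess error** of a classifier $h$ is*
$$\tau(h)=\mathbb E\big[\,|g(x)|\cdot\mathbf 1\{h(x)g(x)<0\}\big]=\tfrac12\big(\mathbb E|g|-\mathbb E[y\,h(x)]\big).$$

This is the error of $h$ minus the Bayes error. If hard cases are fair coin flips, it is the probability of drawing an easy instance that $h$ misclassifies. Dividing by the share of easy instances gives the hard case bias.

Section 2 states the classification, and section 3 gives the algorithm. Section 4 proves matching lower bounds. These are unconditional, but they concern statistical query algorithms and adversarial instance distributions. In that sense both placements of Beigman and Beigman Klebanov turn out to be as harmful as unrestricted placement. Section 5 discusses the consequences for annotation.

[1] Fixed-precision real features are covered by writing them in binary, since an affine function of the features is affine in their bits.

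## 2 Layouts

**Definition 2** *A **layout** consists of rational breakpoints $\theta_1<\dots<\theta_{m-1}$, with $m\ge2$, and nonempty closed intervals $I_1,\dots,I_m\subseteq[-1,1]$. The breakpoints cut the line into open **bands** $J_1,\dots,J_m$, from left to right. The bands $J_1$ and $J_m$ are **outer**. A distribution **follows** the layout if there is an affine function $t$ such that every $x$ in its support has $t(x)\in J_j$ and $g(x)\in I_j$ for some $j$. The layout is **rigid** if each $I_j$ is a single point.*

The learner does not know the score $t$, so it cannot see which band an instance belongs to. We assume no margin and no bound on the weights of $t$.

A *statistical query* (SQ) algorithm (Kearns, 1993) accesses the data by asking for expectations of functions $\varphi(x,y)\in[-1,1]$. It has **cost** at most $Q$ if it asks at most $Q$ queries and accepts any answers accurate to $1/Q$. Such answers can be obtained, with high probability, from $\mathrm{poly}(Q)$ examples. The algorithm may be randomized and may return any classifier.

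For an interval $G=[a,b]$ and a point $c\in G$, put
$$\rho(G,c)=\frac{\min\{-a(b-c),\ b(c-a)\}}{b-a}\quad\text{if }a<0<b,$$
and $\rho(G,c)=0$ otherwise. Suppose instances with $g=a$ and $g=b$ are mixed so that the mean label is $c$. Then $\rho$ is the excess error of the better constant prediction. It is at most $1/2$ and is 1-Lipschitz in $c$.

**Definition 3** *Let $H$ be the convex hull of all the $I_i$, and let $H_j$ be the convex hull of $I_j\cup I_{j+1}$. The **floor** $F$ of the layout is the largest of the numbers*
$$\rho(H,c),\quad c\in I_1\cup I_m,\qquad\text{and}\qquad \rho(H_j,c),\quad 1\le j<m,\quad c\in H_j\cap\bigcup_i I_i .$$

The formula says that a mixture with mean label $c$ can be hidden when some band permits the value $c$. An outer band can hide a mixture drawn from anywhere. A bounded band can hide a mixture drawn from one band or two adjacent bands.

**Theorem 1** *Fix a layout with floor $F$. All implied constants may depend on the layout.*

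*(a) For $d\ge2$ and $0<\varepsilon<1/2$, an SQ algorithm with running time and cost $d^{O(\log(1/\varepsilon))}$ achieves $\tau\le F+\varepsilon$ on every distribution that follows the layout. For a rigid layout, time and cost are polynomial in $d$ and $1/\varepsilon$.*

*(b) Let $C,\varepsilon>0$, and let $d$ be sufficiently large. For every SQ algorithm of cost at most $d^C$, there are a distribution following the layout and valid answers on which $\tau\ge F-\varepsilon$ with probability at least $1-\varepsilon$.*

*(c) Suppose the layout is not rigid and $H$ contains both signs. Let $\varepsilon$ be sufficiently small and then $d$ sufficiently large. An SQ algorithm that achieves $\tau\le\varepsilon$ with probability at least $1/2$ on every distribution following the layout has cost $d^{\Omega(\log(1/\varepsilon))}$.*

If $H$ does not contain both signs, a constant classifier is optimal. Every other layout is of one of three kinds. Either $F>0$; or $F=0$ and learning is fully polynomial; or $F=0$ and the cost is $d^{\Theta(\log(1/\varepsilon))}$. Table 1 gives examples.

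| Noise | $I_1,\dots,I_m$ | $F$ |
|---|---|---|
| Random classification noise | $\{2\eta-1\},\{1-2\eta\}$ | $0$ |
| Massart noise | $[-1,2\eta-1],[1-2\eta,1]$ | $\eta$ |
| Hard band at the boundary | $\{-1\},\{0\},\{1\}$ | $0$ |
| Hard band off the boundary | $\{-1\},\{1\},\{0\},\{1\}$ | $1/2$ |
| The same, with a coin of mean $c$ | $\{-1\},\{1\},\{c\},\{1\}$ | $(1-\lvert c\rvert)/2$ |
| Hard bands at and off the boundary | $\{-1\},\{0\},\{1\},\{0\},\{1\}$ | $0$ |
| Hard far end | $\{-1\},\{1\},\{0\}$ | $1/2$ |
| Hard boundary and hard far end | $\{-1\},\{0\},\{1\},\{0\}$ | $1/2$ |
| Hard boundary, easy ends, any placement between | $\{-1\},[-1,0],\{0\},[0,1],\{1\}$ | $0$ |

Table 1: Floors of some layouts. The first two values were known. For Massart noise, the specialized algorithm of Diakonikolas et al. (2019) is faster than ours and bounds the total error.

In an **annotation layout**, 0 is a breakpoint and the true class is $\operatorname{sgn}t$. A band to the right of 0 is *easy*, *hard* or *mixed*, with interval $\{1\}$, $\{0\}$ or $[0,1]$, respectively. To the left of 0 the intervals are negated. We assume that each side has a band that is not hard.

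**Corollary 2** *Consider an annotation layout with at least one hard or mixed band. If both outer bands are easy and a band adjacent to 0 is hard, then $F=0$. Otherwise $F=1/2$, and theorem 1(b) holds with a distribution in which at most an $\varepsilon$ share of the instances are hard and all the others are easy.*

**Proof:** We have $H=[-1,1]$ and $0\in\bigcup_iI_i$. If an outer band is not easy, then $F\ge\rho(H,0)=1/2$. If neither band adjacent to 0 is hard, their hull is $[-1,1]$, with the same result. In the remaining case no $H_j$ contains both signs, and $\rho(H,\pm1)=0$. The last assertion is the case $a=-1$, $b=1$, $c=0$ of the construction in section 4. □

## 3 Upper Bound on τ

The algorithm maintains an estimate $p(x)$ of $g(x)$. On each level set of $p$, it looks for a low-degree polynomial correlated with the residual. Refining level sets in this way is a known method (Kalai, 2007; Hébert-Johnson et al., 2018; Globus-Harris et al., 2023), as is replacing a threshold by a polynomial (Shalev-Shwartz et al., 2011). The work lies in determining what can remain hidden when the search fails.

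Fix a degree $K$, a precision $B$, and a small $\varepsilon>0$. The algorithm needs no other information about the layout. Let $\Phi(x)\in\{-1,1\}^N$ list the multilinear monomials of degree at most $K$, so that now $N\le(d+1)^K$. We write $|\cdot|$ for Euclidean length and $\|P\|$ for the maximum of $|P|$ on the cube.

### 3.1 Rescaling

A polynomial can be exponentially smaller on the data than on the rest of the cube. We therefore first rescale, using a version of the outlier removal of Blum et al. (1996) and Dunagan and Vempala (2004). Put
$$T=\lceil4N(B+2\log_2N)\rceil,\qquad \beta=\frac{\varepsilon}{6NT}.$$

**Lemma 3** *For any distribution on the cube, an SQ algorithm with time and cost $\mathrm{poly}(N,B,1/\varepsilon)$ finds an invertible matrix $A$ and a set $R$, decidable in the same time, such that $\mathbb P(R)\ge1-\varepsilon$ and $|A\Phi(x)|\le1$ on $R$. Moreover, every polynomial $P=\langle v,A\Phi\rangle$ satisfies*
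$$\beta|v|\le\mathbb E[\mathbf 1_R|P|]+2^{-B}\|P\|.$$

**Proof:** Let $\zeta=2^{-B}/N$. Start with $A=I/N$ and with $R$ the whole cube. In each round, estimate
$$\Sigma=\mathbb E[\mathbf 1_R\,A\Phi\Phi^{\top}A^{\top}]+\zeta^2AA^{\top}$$
to within $\beta/2$ in operator norm. If the least eigenvalue of the estimate exceeds $3\beta/2$, stop; then $\Sigma\succeq\beta I$. Otherwise we obtain a unit vector $u$ with $u^{\top}\Sigma u\le2\beta$. Remove from $R$ the points with $\langle u,A\Phi\rangle^2>1/(3N)$, and replace $A$ by $(I+uu^{\top})A/\sqrt{1+1/N}$.[2]

Since $|(I+uu^{\top})z|^2=|z|^2+3\langle u,z\rangle^2$, the bound $|A\Phi|\le1$ on $R$ is preserved. Each column $z$ of $\zeta A$ has $\langle u,z\rangle^2\le2\beta\le1/(3N)$, so these columns also keep length at most 1. Hadamard's inequality gives $\det A\le\zeta^{-N}$.

The determinant starts at $N^{-N}$ and grows in each round by a factor of at least $2/\sqrt e>1.2$. Hence there are at most $T$ updates. By Markov's inequality each removes mass at most $6N\beta$, so $\mathbb P(R)\ge1-\varepsilon$.

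The coefficient vector of $P$ is $A^{\top}v$. Parseval's identity gives $|A^{\top}v|\le\|P\|$, and the bound on the columns gives $\zeta|A^{\top}v|\le\sqrt N|v|$. Also $|P|\le|v|$ on $R$. At termination, therefore,
$$\beta|v|^2\le\mathbb E[\mathbf 1_RP^2]+\zeta^2|A^{\top}v|^2\le|v|\,\big(\mathbb E[\mathbf 1_R|P|]+\sqrt N\zeta\|P\|\big).\qquad\square$$

[2] For rational arithmetic, round $u$ to a vector of length slightly below 1 and round the divisor up. The bounds on the lengths and the growth factor 1.2 are preserved, and the bit length of $A$ stays polynomial.

### 3.2 Refinement of Level Sets

Let $\alpha=\varepsilon\beta/2$. Let $\Gamma$ be a uniform grid on $[-1,1]$ that contains $0$ and $\pm1$, with spacing $1/\lceil4/(\varepsilon\alpha^2)\rceil$. A **cell** is a set $\{x:p(x)=c\}$ with $c\in\Gamma$, and $\mathbb E_c$ denotes expectation conditional on that cell.

---
**Algorithm 1** Level Set Refinement

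**Training**

Initialize $p\leftarrow0$, and repeat:

1. Estimate the mass of each cell to within $\varepsilon/|\Gamma|$. For this round, ignore cells whose estimate is below $2\varepsilon/|\Gamma|$.
2. On each remaining cell, obtain $A$ and $R$ from lemma 3. Estimate $r=\mathbb E_c[\mathbf 1_R(y-c)A\Phi]$ by a vector $\hat r$ with $|\hat r-r|\le\alpha/2$. Call the cell *active* if $|\hat r|>3\alpha/2$, and *settled* otherwise.
3. If the estimated masses of the active cells sum to at most $2\varepsilon$, stop.
4. On each active cell, add $\alpha\mathbf 1_R\langle\hat r/|\hat r|,A\Phi\rangle$ to $p$. Clip $p$ to $[-1,1]$ and round it to $\Gamma$.

**Forecasting**

Predict $+1$ if $p(x)\ge0$, and $-1$ otherwise.

---

**Lemma 4** *Algorithm 1 has time and cost $\mathrm{poly}(N,B,1/\varepsilon)$. When it stops, the settled cells have total mass at least $1-6\varepsilon$. On each of them, every polynomial $P$ of degree at most $K$ satisfies*
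$$\mathbb E_c\big[\mathbf 1_R\big((g-c)P-\varepsilon|P|\big)\big]\le\varepsilon2^{-B}\|P\|.\tag{1}$$

**Proof:** On an active cell, $\langle\hat r/|\hat r|,r\rangle\ge\alpha$. The update therefore lowers $\mathbb E_c(y-p)^2$ by at least $2\alpha^2-\alpha^2$. If the algorithm continues, the active cells have mass at least $\varepsilon$. Clipping does not raise the squared error, and rounding raises it by at most $\varepsilon\alpha^2/2$. The squared error starts at 1, so there are at most $2/(\varepsilon\alpha^2)$ updates.

Cells that are not ignored have mass at least $\varepsilon/|\Gamma|$, so queries conditional on them can be simulated at polynomial cost. We evaluate $p(x)$ by replaying the updates.

At termination, the ignored cells and the active cells each have total mass at most $3\varepsilon$. On a settled cell $|r|\le2\alpha=\varepsilon\beta$. Writing $P=\langle v,A\Phi\rangle$, we obtain $\mathbb E_c[\mathbf 1_R(g-c)P]=\langle v,r\rangle\le\varepsilon\beta|v|$. Lemma 3 now gives (1). □

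### 3.3 Loss on a Settled Cell

We may assume that the score satisfies
$$\|t\|\le2^{O(d^2)},\qquad |t(x)-\theta_j|\ge2^{-O(d^2)}\quad\text{for all }j\text{ and all }x\text{ in the support}.\tag{2}$$
To see this, require of an affine function $t'$ and a number $s\ge1$ that each $t'(x)-s\theta_j$ be at least 1 or at most $-1$, according to the sign of $t(x)-\theta_j$. This linear system is feasible, has $d+2$ unknowns, and has rational coefficients of bounded size. By Cramer's rule it has a solution with entries of magnitude $2^{O(d^2)}$. Replace $t$ by $t'/s$.

Negating the labels and the intervals preserves $F$, so it suffices to treat cells with $c\ge0$. There the prediction is $+1$, and an instance contributes $g_-=\max(-g,0)$ to $\tau$.

**Lemma 5** *Let $\varepsilon$ be sufficiently small and $c\in[0,1]$. There is a polynomial $P$ in $t$, of degree at most $K=O(\log(1/\varepsilon))$ and with $\|P(t(\cdot))\|\le2^{O(Kd^2)}/\varepsilon$, such that on the support*
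$$g_-\le F+O(\varepsilon)+(g-c)P(t)-\varepsilon|P(t)|.\tag{3}$$
*For a rigid layout one can take $K=m-1$.*

**Idea of the proof:** On the hull of two neighboring intervals, the convex function $g_-$ lies below a line whose height at $c$ is at most about $F$. The polynomial interpolates between the slopes of these lines. It grows on the outer bands, which is harmless if its sign there agrees with that of $g-c$.

**Proof:** Call $\lambda\in[-1,0]$ *admissible* for an interval $G$ if
$$g_-\le F+2\varepsilon+\lambda(g-c)\quad\text{for all }g\in G.$$
The admissible numbers form a convex set. We claim that one exists for $G=[a,b]$ whenever $c\notin G$ or $\rho(G,c)\le F+2\varepsilon$. If $a\ge0$, take $\lambda=0$. If $b\le c$, take $\lambda=-1$. Otherwise $a<0\le c<b$, and with $\lambda=a/(b-a)$ convexity gives
$$g_-\le\frac{-a(b-g)}{b-a}=\rho(G,c)+\lambda(g-c).$$
The equality holds because, for $c\ge0$, the first term attains the minimum in the definition of $\rho$.

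*Case 1: $c$ is more than $2\varepsilon$ away from every $I_j$.* Each interval lies on one side of $c$. Let $P_0$ be the product of the factors $t-\theta_j$ at the breakpoints where the side changes, signed to agree with $g-c$. Then $(g-c)P_0-\varepsilon|P_0|\ge\varepsilon|P_0|$. By (2), the multiple $P=2^{O(d^2)}P_0/\varepsilon$ has $\varepsilon|P|\ge1$ on the support, which gives (3).

*Case 2: $c$ is within $2\varepsilon$ of $I_1\cup I_m$.* If $c\in H$, then $\rho(H,c)\le F+2\varepsilon$ by the Lipschitz property. So some $\lambda$ is admissible for $H$, and the constant $P=\lambda$ satisfies (3).

*Case 3: $c$ is within $2\varepsilon$ of some $I_i$, but not of $I_1\cup I_m$.* The endpoints of $H_j$ belong to $\bigcup_iI_i$. Hence, if $c\in H_j$, then $c$ is within $2\varepsilon$ of $H_j\cap\bigcup_iI_i$, and $\rho(H_j,c)\le F+2\varepsilon$. Each $H_j$ therefore has an admissible $\lambda_j$. Put $\lambda_0=\lambda_1$ and $\lambda_m=\lambda_{m-1}$. Every number between $\lambda_{j-1}$ and $\lambda_j$ is admissible for $I_j$.

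Inequality (3) holds at $t\in J_j$ as soon as we can write
$$P(t)=\lambda+O(\varepsilon)+z,\quad\text{with }\lambda\text{ admissible for }I_j\text{ and }z(g-c)\ge\varepsilon|z|\text{ for all }g\in I_j.\tag{4}$$

Choose $W$ with all $|\theta_j|<W/2$, and let $\pi(t)=(1+t/W)/2$. For a bounded band $J_j$ with midpoint $\mu_j$, put
$$S_j(t)=\sum_{i\ge k\pi(\mu_j)}\binom ki\pi(t)^i(1-\pi(t))^{k-i}.$$
On $[-W,W]$ this is a binomial tail probability. By Hoeffding's inequality, for a suitable $k=O(\log(1/\varepsilon))$, it is at most $\varepsilon$ to the left of $J_j$ and at least $1-\varepsilon$ to the right. We also take $k$ large enough that $2^{-k}\le\varepsilon$. For $|t|\ge W$ we have $|S_j(t)|\le(|\pi|+|1-\pi|)^k=(|t|/W)^k$. Define
$$P_1=\lambda_1+\sum_{j=2}^{m-1}(\lambda_j-\lambda_{j-1})S_j .$$
For $|t|\le W$, the value $P_1(t)$ is within $m\varepsilon$ of a number admissible for the band of $t$. For $|t|>W$, it is within $m(|t|/W)^k$ of such a number.

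On each outer band, $g-c$ has a fixed sign and magnitude above $2\varepsilon$. Choose a sign and $k'\in\{k,k+1\}$ so that $P_2=\pm m(t/W)^{k'}$ agrees in sign with $g-c$ whenever $|t|\ge W/2$. Then $P=P_1+P_2$ satisfies (4):

- For $|t|\le W/2$, we have $|P_2|\le m\varepsilon$, and we take $z=0$.
- For $W/2<|t|\le W$, we take $z=P_2$.
- For $|t|>W$, we have $|P_2|\ge|P_1-\lambda|$, and we take $z=P-\lambda$.

*Case 3 for a rigid layout.* Write $I_j=\{g_j\}$. For small $\varepsilon$, exactly one of the distinct values, say $g^*$, is within $2\varepsilon$ of $c$. It differs from $g_1$ and $g_m$. Say that $\theta_j$ *skips* if $g^*$ lies strictly between $g_j$ and $g_{j+1}$.

Let $P_0$ have a simple root at every skipping breakpoint. Give it one more root inside each maximal run of $g^*$-valued bands whose two neighbors have values on opposite sides of $g^*$, and no other roots. Its degree is at most $m-1$. With the right choice of leading coefficient $\pm1$, it has the sign of $g_j-c$ on every band with $g_j\ne g^*$. Let $L$ be the Lagrange polynomial with $L(\theta_j)=\lambda_j$ at the skipping breakpoints, and $L=0$ if there are none.

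For $t$ in a band with $g_j\ne g^*$, let $\lambda(t)$ be the $\lambda_i$ of the nearest endpoint $\theta_i$ of that band. Then $|L(t)-\lambda(t)|\le C_0|P_0(t)|$, for a constant $C_0$ depending only on the layout. Indeed, the only roots of $P_0$ in the closure of such a band are simple roots at skipping endpoints, where $L-\lambda$ also vanishes. Moreover, $L$ has bounded coefficients and degree at most that of $P_0$.

Thus $P=L+C_0P_0$ satisfies (4) on these bands, with $z=P-\lambda(t)$. The $g^*$-valued bands are bounded. On them $P=O(1)$ and $g_-\le|g-c|\le2\varepsilon$, so (3) holds there too.

In all cases the bound on $\|P(t(\cdot))\|$ follows from (2). □

**Proof of theorem 1(a):** Take $K$ from lemma 5. Take $B=O(Kd^2+\log(1/\varepsilon))$ large enough that $2^{-B}\|P\|\le1$ for its polynomials. By (1) and (3), the loss inside $R$ on a settled cell has conditional expectation at most $F+O(\varepsilon)$. The unsettled cells and the points outside the sets $R$ have total mass at most $7\varepsilon$. Hence $\tau\le F+O(\varepsilon)$. Rescaling $\varepsilon$ and using lemma 4 completes the proof. □

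For rigid layouts, a margin removes the floor. The following observation is in the spirit of Kalai (2007).

**Corollary 6** *Suppose a distribution follows a rigid layout with $m$ bands, whose breakpoints lie in $[-1,1]$ and may depend on $d$. Suppose $\|t\|\le1$, and $|t(x)-\theta_j|\ge\mu$ for all $j$ on the support, where $0<\mu\le1$. Then algorithm 1 achieves $\tau=O(\varepsilon)$ in time $(d/\mu)^{O(m)}\mathrm{poly}(1/\varepsilon)$, with absolute implied constants.*

**Proof:** Run it with $K=m-1$, $B=0$, and $\varepsilon(\mu/2)^{m-1}$ in place of $\varepsilon$. On a settled cell take $P=\pm\mu^{-(m-1)}\prod(t-\theta_j)$, where the product is over the breakpoints at which $\mathbf 1\{g\ge c\}$ changes. With the right sign, $(g-c)P\ge|g-c|$ on the support. Also $\|P\|\le(2/\mu)^{m-1}$. Inequality (1) gives $\mathbb E_c[\mathbf 1_R|g-c|]\le2\varepsilon$, and the loss at each instance is at most $|g-c|$. □

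In the two examples of Beigman and Beigman Klebanov (2009), the score is $\sum_ix_i/d$ and we can take $\mu=1/d$. Those particular distributions are therefore learnable in polynomial time. The next section shows that other distributions with the same arrangement of bands defeat every SQ algorithm of polynomial cost.

## 4 Lower Bound on τ

Both lower bounds use the following standard argument.

**Lemma 7** *Let $D_0$ be a distribution in which $y$ is independent of $x$ and has mean $c$. Let $D_w$ be a distribution indexed by a random $w$, and suppose that every query $\varphi$ satisfies*
$$\mathbb E_w\big|\mathbb E_{D_w}\varphi-\mathbb E_{D_0}\varphi\big|\le\nu .$$
*For any algorithm of cost at most $Q$, there are valid answers under which, with probability at least $1-Q(Q+1)\nu$ over $w$ and the algorithm's coins,*
$$\tau\ge\tfrac12\big(\mathbb E_{D_w}|g|-|c|-1/Q\big).$$

**Proof:** Answer $\mathbb E_{D_0}\varphi$ whenever that answer is valid. Fix the coins, and consider the run in which all answers come from $D_0$. Its queries and its output $h$ do not depend on $w$. By Markov's inequality, with the stated probability, each of these queries and also $y\,h(x)$ has expectations under $D_w$ and $D_0$ that differ by at most $1/Q$. The actual run then returns $h$, and $\mathbb E_{D_w}[yh]\le|c|+1/Q$. □

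### 4.1 An Adversarial Distribution

Assume $F>0$, and let $F=\rho([a,b],c)$ for one of the pairs in definition 3.

**Idea of the proof:** An instance is a sparse linear equation modulo $q$ in a secret table. A small offset in the equation records whether its expected label is $a$ or $b$. A low-degree polynomial reads the offset, provided that the number of wraparounds modulo $q$ is typical. On atypical instances we omit the offset, so that their expected label is $c$.

Decoding sparse equations by low-degree polynomials comes from Daniely (2016). Recording a label in a tiny displacement, omitted in the tails, comes from Nasser and Tiegel (2022), whose construction is close to what an outer band requires. The new difficulty is to fit *all* the atypical instances into a prescribed bounded band, without moving the typical ones. We test typicality block by block, and combine the tests with the Chebyshev approximation of OR (Nisan and Szegedy, 1994).

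Let $M\ge4$ be a large constant power of 2, and put $\ell=M^4$ and $k=M\ell$. Let $n$ be a power of 2 tending to infinity, and put $q=n^{k/4}$. The secret $w$ is a $k\times n$ table of independent uniform elements of $\{0,\dots,q-1\}$. The *digit* of an entry $w_{ij}$ is $\lfloor Mw_{ij}/q\rfloor$.

A tuple $v\in\{1,\dots,n\}^k$ selects one entry from each row. Let $s(v)=\sum_iw_{i,v_i}$, summed over the integers. Split the rows into $M$ blocks of $\ell$ rows. A block *fails* if the sum of its selected digits differs from $\ell(M-1)/2$ by more than $\ell$. The tuple is **clear** if no block fails.

An example from $D_w$ is generated as follows.

1. Draw $v$ uniformly, and draw $e$ uniformly from $\{-n,\dots,n\}$.
2. Independently, let $z=1$ with probability $(c-a)/(b-a)$, and $z=-1$ otherwise. Draw $y$ with mean $b$ if $z=1$, and with mean $a$ if $z=-1$.
3. Put $\xi=e+n^2z\cdot\mathbf 1\{v\text{ is clear}\}$ and $r=(s(v)+\xi)\bmod q$. The instance is $(v,r)$.

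For fixed $w$, a clear instance determines $z$, so its expected label is $a$ or $b$. Any other instance carries no information about $z$, so its expected label is $c$.

Let $\gamma_w$ be the probability that $v$ is not clear. A digit has variance below $M^2/12$. Chebyshev's inequality and a union bound over the blocks give the first of the following relations, and direct calculation gives the second:
$$\mathbb E_w\gamma_w\le\frac{M^3}{12\ell}\le\frac1M,\qquad \tfrac12\big(\mathbb E_{D_w}|g|-|c|\big)=(1-\gamma_w)F.\tag{5}$$

Encode each $v_i$ by $n$ indicator bits, and encode $r$ in binary. This takes at most $2kn$ bits.

### 4.2 Placement in the Bands

**Lemma 8** *For all large $n$ and every $w$, there is a polynomial $t$ in these bits that sends each instance in the support of $D_w$ into a band whose interval contains its expected label. Its degree is at most $\Delta=O(k/\sqrt M)$, where the implied constant depends only on the layout.*

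**Proof:** We first build a polynomial that reads $z$. An entry divided by $q$ is within $1/(2M)$ of $(\text{digit}+1/2)/M$. On a clear tuple, therefore, $|s/q-k/2|\le3\ell/2$. It follows that
$$\frac{r-s}{q}=-u+\frac{\xi}{q}\quad\text{for an integer }u\text{ with }|u-k/2|\le2\ell .$$
By Hermite interpolation, there is a polynomial $\Psi$ of degree at most $8\ell+1$, independent of $n$, with $\Psi(-u)=0$ and $\Psi'(-u)=1$ for all these $u$. Put
$$Z=\frac q{n^2}\,\Psi\Big(\frac{r-s}q\Big).$$
Since $r-s$ is affine in the bits, $Z$ has degree at most $8\ell+1$. By Taylor's formula, $Z=z+O_k(1/n)$ on clear instances.

Next we build a polynomial that marks the other instances. The number $f$ of failing blocks has degree at most $\ell$, because each failure depends on only $\ell$ of the indices $v_i$. Fix $0<\delta\le1/2$. With $T_j$ the Chebyshev polynomial of degree $j$, put
$$Y=1-\frac{T_j\big(1+2(1-f)/M\big)}{T_j(1+2/M)}.$$
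If $f=0$, then $Y=0$ exactly. If $1\le f\le M$, the numerator has magnitude at most 1, while the denominator is at least $\frac12(1+2/\sqrt M)^j$. Thus a degree $j=O(\sqrt M\log(1/\delta))$ ensures $|Y-1|\le\delta$ on all instances that are not clear. For fixed $\delta$, the degree of $Y$ is $O(\ell\sqrt M)=O(k/\sqrt M)$.

Suppose first that $[a,b]=H$ and $c$ belongs to the interval of an outer band. Choose points $t_a$ and $t_b$ in bands whose intervals contain $a$ and $b$. Take $\delta=1/2$ and
$$t=\frac{t_a+t_b}2+\frac{t_b-t_a}2\,Z+\Lambda Y .$$
Clear instances land within $O_k(1/n)$ of $t_a$ or $t_b$, as appropriate. The other instances are finitely many and have $Y\ge1/2$. A sufficiently large $|\Lambda|$, with the right sign, sends them all into the outer band.

Suppose instead that $[a,b]$ is the hull of two neighboring intervals and $c\in I_i$. If one of the two intervals contains both $a$ and $b$, let $\theta$ be a point of its band. Otherwise let $\theta$ be the breakpoint between the two bands. Choose $t_c\in J_i$, and choose $\delta$ so that $t_c\pm\delta(t_c-\theta)\in J_i$. This $\delta$ depends only on the layout. Take
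$$t=\theta+\lambda Z+(t_c-\theta)Y ,$$
where $\lambda\ne0$ is small and, if $\theta$ is a breakpoint, points toward the band of $b$. On clear instances $t=\theta+\lambda Z$ and $Z$ has the sign of $z$, so they land in the correct bands. For sufficiently small $|\lambda|$, all the other instances land in $J_i$. □

Write the bits as $\pm1$, and let $x$ list all their multilinear monomials of degree at most $\Delta$. Then $t$ is affine in $x$, so $D_w$ follows the layout. For large $n$, the dimension is at most $n^{2\Delta}$.

### 4.3 Response to a Query

Let $D_0$ draw $(v,r)$ uniformly, and draw $y$ independently with mean $c$.

**Lemma 9** *For all large $n$, the hypothesis of lemma 7 holds with $\nu=n^{-k/5}$.*

**Proof:** Put $\chi(u)=\exp(2\pi\mathrm iu/q)$, and expand the query as
$$\varphi(v,r,y)=\sum_{-q/2<\omega\le q/2}\hat\varphi(v,\omega,y)\,\chi(\omega r),\qquad|\hat\varphi|\le1 .$$
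The term $\omega=0$ contributes exactly $\mathbb E_{D_0}\varphi$. Condition on $(e,z,y)$, which is independent of $v$ and $w$. Up to a factor of modulus 1, a term $\omega\ne0$ contributes
$$X_\omega=\mathbb E_v\Big[\hat\varphi(v,\omega,y)\;\chi\big(\omega n^2z\,\mathbf 1\{v\text{ is clear}\}\big)\;\chi(\omega s(v))\Big].$$

We use one estimate twice. Suppose the table entries are independent, with $|\mathbb E\chi(\omega w_{ij})|\le n^{-1/2}$, and let $\psi(v)$ be a fixed function bounded by 1. Then
$$\mathbb E_w\big|\mathbb E_v[\psi(v)\chi(\omega s(v))]\big|^2\le\mathbb E_{v,v'}\,n^{-\#\{i:\,v_i\ne v_i'\}}\le(2/n)^k.\tag{6}$$
Indeed, after expanding the square, each row with $v_i\ne v_i'$ contributes two independent entries, and every other row contributes 1.

For $|\omega|\ge n$, condition on all the digits. This fixes the set of clear tuples. The entries remain independent, each uniform on $q/M$ consecutive integers. Summing a geometric series gives
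$$|\mathbb E\chi(\omega w_{ij})|\le\frac{M}{q\,|\sin(\pi\omega/q)|}\le\frac M{2|\omega|}\le n^{-1/2}.$$
By (6), $\mathbb E_w|X_\omega|\le(2/n)^{k/2}$.

For $0<|\omega|<n$, replace the middle factor in $X_\omega$ by 1. This changes $X_\omega$ by at most $2\pi n^3/q$. Estimate (6) now applies without conditioning, since $\mathbb E\chi(\omega w_{ij})=0$.

Summing over $\omega$, the expected deviation is at most $q(2/n)^{k/2}+4\pi n^4/q$. Since $q=n^{k/4}$ and $k>80$, this is below $n^{-k/5}$ for large $n$. □

**Proof of theorem 1(b):** There is nothing to prove if $F=0$. Otherwise choose $M\ge2/\varepsilon^2$ so large that $k/(20\Delta)\ge2C+1$. This is possible because $k/\Delta=\Omega(\sqrt M)$. Given a large $d$, take the largest power of two $n$ with $n^{2\Delta}\le d$, and pad $x$ with constant coordinates. Then $d\le n^{4\Delta}$, so lemma 9 gives $\nu\le d^{-2C-1}$.

By (5), $\gamma_w\le\varepsilon$ except with probability $\varepsilon/2$. By lemma 7, $\tau\ge(1-\gamma_w)F-d^{-C}/2$ except with probability $O(1/d)$. Since $F\le1/2$, both $\gamma_w\le\varepsilon$ and $\tau\ge F-\varepsilon$ hold with probability at least $1-\varepsilon$ for large $d$. By averaging, the same is true for some fixed $w$. □

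### 4.4 Lower Bound on Cost for Layouts That Are Not Rigid

Lower bounds of this order are known for Massart noise (Chen et al., 2020; Diakonikolas et al., 2022a). We show that any freedom in a single band produces one.

**Proof of theorem 1(c):** Choose $c\ne0$ in the interior of some $I_i$. By symmetry, assume $c>0$. Choose a value $a<0$ in some $I_j$, and points $t_c\in J_i$ and $t_a\in J_j$. Fix $0<\delta<1$ with $t_c\pm\delta(t_a-t_c)\in J_i$.

For a large integer $k$, put
$$\sigma=e^{-\delta^2k/2},\qquad U=\Big\{z\in\{-1,1\}^k:\Big|\sum_lz_l\Big|\le\delta k\Big\}.$$
The complement of $U$ has uniform measure at most $2\sigma$. Let $K=\lfloor\delta'k\rfloor$, where the constant $\delta'>0$ is small enough that the number $N$ of monomials of degree at most $K$ is at most $\sigma^{-1/2}$. For $y=\pm1$, consider the following density with respect to the uniform measure:
$$f_y^0(z)=\frac{1+yc}2\,\mathbf 1_U(z)+\sigma\,\frac{1+ya}2\,2^k\,\mathbf 1\{z=(1,\dots,1)\}.$$
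Each of its Fourier coefficients is within $3\sigma$ of the corresponding coefficient of the constant $(1+yc)/2$.

The Gram matrix of the $N$ monomials multiplied by $\mathbf 1_U$ is within $2N\sigma\le1/2$ of the identity in operator norm. Solving a linear system, we obtain a polynomial $P_y$ such that $f_y=f_y^0+\mathbf 1_UP_y$ has exactly the coefficients of $(1+yc)/2$ up to degree $K$. The coefficient vector of $P_y$ has length at most $6\sqrt N\sigma$, so $\|P_y\|\le6N\sigma\le6\sqrt\sigma$.

For large $k$, the pair $(f_1,f_{-1})$ therefore defines a probability distribution of $(z,y)$ with mean label $c$. On $U$ its expected label is $c+O(\sqrt\sigma)$, which is positive and lies in $I_i$. The only other point of the support is $(1,\dots,1)$, with mass $\sigma$ and expected label $a$. In particular, $\mathbb E|g|=c+2|a|\sigma$.

Place $z$ on a uniformly random set $S$ of $k$ coordinates, and make the other coordinates uniform and independent. The resulting distribution follows the layout, with
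$$t(x)=t_c+\frac{t_a-t_c}{k}\sum_{l\in S}x_l .$$
Let $D_0$ be uniform on the cube, with independent labels of mean $c$. The expectations of a query under the two distributions differ by
$$\sum_{y}\ \sum_{V\subseteq S,\ |V|>K}\hat f_y(V)\,\hat\varphi_y(V),$$
where $\varphi_y=\varphi(\cdot,y)$. We have $|\hat f_y(V)|\le1$ and $\mathbb P(V\subseteq S)\le(k/d)^{|V|}$. By Cauchy–Schwarz and Parseval, lemma 7 applies with
$$\nu=2\cdot2^{k/2}(k/d)^{K/2},$$
which is $d^{-\Omega(k)}$ for large $d$.

Take the largest $k$ with $|a|\sigma\ge2\varepsilon$, so that $k=\Theta(\log(1/\varepsilon))$, and take $Q=\lfloor\nu^{-1/3}\rfloor$. For large $d$, an algorithm of cost at most $Q$ has $\tau\ge|a|\sigma-1/(2Q)>\varepsilon$ with probability greater than $1/2$. The same holds for some fixed $S$. □

## 5 Discussion

The share of hard cases does not determine how much harm they can do to an efficient learner. By corollary 2, an arbitrarily small constant share in the wrong band can reduce every polynomial SQ learner to guessing on the easy instances. Any share is tolerable if the borderline instances are hard and the remote ones are easy. Two datasets with the same high inter-annotator agreement can thus lie on opposite sides of the classification.

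This suggests a different use for the doubly annotated part of a corpus. Besides counting disagreements, one can ask where they occur. Do they become frequent at the boundary between the categories, and do they disappear among the extreme examples? Within annotation layouts that permit hard cases, these two properties together decide whether the floor is zero.

The results have limits. The floor is a worst case over instance distributions. For rigid layouts, reaching a positive floor requires margins smaller than any inverse polynomial, by corollary 6, so the theorem does not predict failure on a particular corpus. The exponent in our running time depends on the layout. Finally, the lower bounds are proved for SQ algorithms only. We do not know whether a standard cryptographic assumption extends the formula to all polynomial-time learners.
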